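# What Sparse Encoders Can Add to a Longitudinal Variational Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

The longitudinal variational autoencoder (L-VAE) combines a factorised encoder with a Gaussian process (GP) prior that contains unit latent noise. Its authors found that a tri-diagonal encoder precision did not improve performance, and left other variational families open. We bound how much any sparse Bayesian network over the latent codes can add to the evidence lower bound (ELBO), compared with the product of its own marginals. The decoder and the graph are arbitrary, and the encoder need not be Gaussian. We assume that its marginals are sub-Gaussian with variance proxy $w<1$. The gain is then at most a constant times the sum, over the edges, of the products of their endpoints' GP leverages.

For a subject with $n$ equally spaced visits in a fixed window, and fixed constant and squared exponential covariance components, a tri-diagonal encoder gains $O(\log^4 n/n)$. If there is a subject-specific effect and the marginals are Gaussian with variances bounded away from zero, a constant gain is available, but a fixed fraction of it requires $\Omega(n^2/\log^4 n)$ edges. For a random intercept and Gaussian marginals of equal variance we find the optimal gains with exact leading constants, and show that the threshold $w=1$ is sharp.

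## 1 Introduction

Repeated measurements of one subject are dependent, and a generative model of such data can express this through its prior. The L-VAE of Ramchandran et al. (2021) uses an additive GP over the covariates, to which it adds independent latent noise of variance one. Its encoder treats the samples as independent. One would therefore expect a tighter ELBO from an encoder that correlates neighbouring visits.

Ramchandran et al. (2021, Sec. 2.1.2) tried this, giving each subject a tri-diagonal precision matrix, and saw no benefit. The experiment does not tell us whether a wider band, a better graph or more flexible conditional distributions would have succeeded. We give one bound that covers all three changes, provided that the encoder's marginals are narrower than the latent noise.

The difficulty is that a sparse network can correlate every pair of visits through paths, and the prior rewards all of these correlations. An encoder may also gather information in a few nodes and broadcast it to the others. These indirect effects are real: once the encoder variance exceeds the latent noise, $n-1$ edges can gain order $n$ over the product of the marginals. We show that below this level they cost at most a constant factor in an edge-by-edge bound.

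**Related work** Tri-diagonal precision matrices were used for latent time series by Bamler and Mandt (2017), and with a GP prior by Fortuin et al. (2020). Ashman et al. (2020) and Jazbec et al. (2021) instead couple the codes through inducing variables. Goplerud et al. (2025) analyse the benefit of partial factorisation in mixed models.

For strongly log-concave targets, Lacker et al. (2024) bound the whole mean-field error by a sum of squared interactions over all pairs. This limits the gain of every structured family, but does not distinguish sparse graphs from dense ones. The closest work is that of Sheng et al. (2025) on star graphs. They bound the remaining approximation error, compute the improvement over mean field for Gaussian targets, and leave other graphs for future work. Jain et al. (2018) prove worst-case lower bounds for broad variational classes by taking disjoint copies of a model outside the class.

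The literature on Vecchia approximations recognises that noise weakens conditioning on neighbours (Katzfuss and Guinness, 2021; Schäfer et al., 2021). Those analyses use the divergence $D_{\mathrm{KL}}(p\|q)$, which splits into local regression problems. The ELBO involves $D_{\mathrm{KL}}(q\|p)$, which has no such splitting. Cao et al. (2023) optimise sparse inverse Cholesky factors in this direction numerically. We know of no earlier bound on the ELBO gain that scales with the edge set of an arbitrary network. Table 1 summarises the comparison.

Our proof borrows two ideas. Conditioning on a few random coordinates comes from correlation rounding (Raghavendra and Tan, 2012; Jain et al., 2019). Sampling by ridge leverage comes from kernel approximation (Alaoui and Mahoney, 2015). We sample nodes by leverage and then condition on their *parents*, which is how the graph enters the bound.

*Table 1: Comparison of related results.*

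| Reference | Graphs | Divergence | Result |
|---|---|---|---|
| Schäfer et al. (2021) | Sparse Gaussian networks | $D_{\mathrm{KL}}(p\Vert q)$ | Optimal factor and error bounds |
| Lacker et al. (2024) | Empty | $D_{\mathrm{KL}}(q\Vert p)$ | Upper bound on the error |
| Sheng et al. (2025) | Star | $D_{\mathrm{KL}}(q\Vert p)$ | Upper bound on the error; exact for Gaussian targets |
| This work | Any directed acyclic graph | $D_{\mathrm{KL}}(q\Vert p)$ | Upper bound on the gain, below a variance threshold |

**Contributions**

- We prove a non-asymptotic, edge-by-edge bound on the gain of any Bayesian network with sub-Gaussian marginals of proxy $w<1$. For likelihoods that are sufficiently strongly log-concave, the bound holds against the best factorised encoder, with no assumption on the marginals (Theorem 1, Corollary 1).
- We sharpen the leading constant when the total edge weight is small, and give Gaussian encoders that attain it for banded graphs (Theorem 2, Proposition 1).
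- We show that a nearly quadratic number of edges is necessary for L-VAE's covariance functions under dense, regular sampling (Theorem 3). For a random intercept we obtain exact asymptotics and the sharp variance threshold (Theorem 4).

## 2 Methods

**Problem setting** There are $N$ samples $y_1,\dots,y_N$, grouped into subjects, with latent codes $z_i\in\mathbb R^L$. The decoder factorises as $\prod_i p_\psi(y_i\mid z_i)$. Under the prior $p$ the latent dimensions are independent, and dimension $l$ has law $\mathcal N(0,K_l+I_N)$, where $K_l$ is a GP covariance matrix. Put

$$J_l=I_N-(K_l+I_N)^{-1}.$$

This is the covariance of the noise-free GP values given the codes. Let $J$ be the $NL\times NL$ matrix with blocks $J_{ik}=\mathrm{diag}\big((J_1)_{ik},\dots,(J_L)_{ik}\big)$. The prior precision is $I-J$, and $0\preceq J\prec I$. We call $\lambda_i=\|J_{ii}\|$ the *leverage* of sample $i$.

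Throughout, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Euclidean norm. We write $M^\circ$ for a block matrix $M$ with its diagonal blocks set to zero.

**Structured encoders** Fix the data. An encoder $q$ is a *network* with edge set $E$ if

$$q(dz)=\prod_i q\big(dz_i\mid z_{\mathrm{pa}(i)}\big)$$

for a directed acyclic graph on the samples, where $\mathrm{pa}(i)=\{k:(k\to i)\in E\}$. The graph and the conditionals may depend on the data. A Markov chain of order $b$ uses the previous $b$ visits as parents. It includes Gaussian encoders whose precision has bandwidth $b$, and the tri-diagonal encoder is the case $b=1$. We consider encoders with a finite ELBO

$$\mathcal L(q)=\sum_i\mathbb E_q\log p_\psi(y_i\mid z_i)-D_{\mathrm{KL}}(q\|p).$$

### 2.1 The gain from dependence

Let $\bar q=\bigotimes_i q_i$ be the product of the marginals of $q$, and let $m$ be their common mean vector. The two encoders have the same reconstruction term. Comparing their entropies and their expected log priors gives

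$$\Delta(q):=\mathcal L(q)-\mathcal L(\bar q)=\tfrac12\,\mathbb E_q\big[(z-m)^TJ^\circ(z-m)\big]-D_{\mathrm{KL}}(q\|\bar q).\tag{1}$$

We call $\Delta(q)$ the *gain*. It does not involve the decoder.

The marginals are *$w$-sub-Gaussian* if there are matrices $0\prec W_i\preceq wI$ such that $\mathbb E\,e^{v^T(z_i-m_i)}\le e^{v^TW_iv/2}$ for all $v$. For Gaussian marginals we take $W_i$ to be the covariance. Set $W=\mathrm{diag}(W_1,\dots,W_N)$, $u=W^{-1/2}(z-m)$ and $A=W^{1/2}JW^{1/2}$. Then eq. (1) takes the form

$$G(q)=\tfrac12\,\mathbb E_q\big[u^TA^\circ u\big]-D_{\mathrm{KL}}(q\|\nu),\tag{2}$$

where $\nu$ is the law of $u$ under $\bar q$. We study eq. (2) under the following conditions, which do not require $\nu$ to have the marginals of $q$.

**Assumption A.** The measure $\nu=\bigotimes_i\nu_i$ satisfies $\mathbb E_{\nu_i}e^{v^Tu_i}\le e^{|v|^2/2}$ for all $i$ and $v\in\mathbb R^L$. The matrix $A$ is positive semidefinite, with $\|A\|\le\rho$ for some $\rho\in(0,1)$. The measure $q$ is a network with edge set $E$ and $D_{\mathrm{KL}}(q\|\nu)<\infty$.

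### 2.2 A bound for every graph

Define the total edge weight

$$S=\sum_{(k\to i)\in E}\mathrm{tr}(A_{kk})\,\|A_{ii}\|.$$

**Theorem 1.** *Under Assumption A,*

$$G(q)\le\frac{S}{2(1-\sqrt\rho)^2}.$$

The degrees, depth and ordering of the graph are unrestricted. The proof is in Suppl. Sec. 2. For L-VAE it has two consequences, derived in Suppl. Sec. 3.

**Corollary 1.** *Let $q$ be a network with edge set $E$, and put*

$$\mathcal B(w)=\frac{Lw^2}{2(1-\sqrt w)^2}\sum_{(k\to i)\in E}\lambda_k\lambda_i .$$

*(a) For any decoder, if the marginals of $q$ are $w$-sub-Gaussian with $w<1$, then $\Delta(q)\le\mathcal B(w)$.*

*(b) Suppose each $-\log p_\psi(y_i\mid\cdot)$ is $C^2$ with Hessian at least $\tau I$, where $\tau>\lambda_{\max}:=\max_i\lambda_i$. Then, with no condition on the marginals of $q$,*

$$\mathcal L(q)\le\sup_{q'=\otimes_i q_i'}\mathcal L(q')+\mathcal B\Big(\frac1{1+\tau-\lambda_{\max}}\Big).$$

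Part (b) is a lower bound on the approximation error. The KL divergence from any network to the posterior is at least the optimal mean-field divergence minus $\mathcal B$.

### 2.3 The leading constant

For small $S$ we can separate the direct contribution of the edges from that of longer paths. Let $\partial j$ be the set of parents and children of $j$, and define

$$\Phi=\sum_{(k\to i)\in E}\|A_{ik}\|_F^2,\qquad \kappa=\max_j\|A_{\partial j,\partial j}\|,\qquad \eta=\max_i\|A_{ii}\|.$$

Clearly $\kappa\le\rho$. Positive semidefiniteness gives $A_{ik}=A_{ii}^{1/2}CA_{kk}^{1/2}$ for some contraction $C$, so $\Phi\le S$.

**Theorem 2.** *Under Assumption A, with $C_\rho$ depending only on $\rho$,*

$$G(q)\le\frac12\Big(1+\frac{\kappa}{1-\rho}\Big)\Phi+C_\rho S^{4/3}.$$

**Proposition 1.** *Let $A$ be as in Assumption A and let $\nu$ be standard Gaussian. Suppose that the parents of each node are pairwise adjacent and that $\Phi\le1/8$. Then some Gaussian network on this graph has marginals $\nu_i$ and satisfies $G(q)\ge(\frac12-\eta)\Phi-C\Phi^{3/2}$, for an absolute constant $C$.*

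The proofs are in Suppl. Secs. 4 and 5. A Markov chain of order $b$ has pairwise adjacent parents and $\kappa\le2b\eta$. Hence, for Gaussian marginals with $w<1$ and $S\le1/8$, the best such chain gains $\Phi/2+O_w(b\eta\Phi+S^{4/3})$. A Gaussian chain achieves this, so non-Gaussian conditionals can improve only the error term.

## 3 Longitudinal designs

We now take the encoder to be independent across subjects, as in the experiment of Ramchandran et al. (2021). The gain (1) is then a sum of subject gains $\Delta_p$. Each has the form (2), with $A$ replaced by its principal submatrix for subject $p$. We follow one subject as its number of visits $n$ grows.

### 3.1 Additive covariance functions

**Assumption B.** The subject is seen at times $t_i=i/n$, $i=1,\dots,n$. Along these visits, the covariance function of each latent dimension is a non-negative constant plus finitely many squared exponential kernels in time. Their parameters and $L$ do not depend on $n$.

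The elementary covariance functions of L-VAE have this form when continuous covariates are affine in time, as age and time to diagnosis are, and discrete covariates are constant within the subject. The other subjects are unrestricted.

**Theorem 3.** *Let Assumption B hold, fix $0<w_0\le w<1$, and let $n\to\infty$.*

*(a) Every network on the subject's visits with $w$-sub-Gaussian marginals has $\Delta_p\le C\,|E|\log^4 n/n^2$, where $C$ depends only on $w$, $L$ and the kernel parameters.*

*(b) Suppose some latent dimension has a non-zero subject-specific component, either an intercept or a subject-by-time interaction. Then any Gaussian marginals with $w_0I\preceq W_i\preceq wI$ have a Gaussian coupling with $\Delta_p\ge w_0^2/4-o(1)$.*

*In the setting of (b), a network that attains a fixed positive fraction of the largest gain for those marginals therefore has $\Omega(n^2/\log^4 n)$ edges.*

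The proof is in Suppl. Sec. 6. A tri-diagonal encoder has $n-1$ edges, so its gain is $O(\log^4n/n)$ for the whole series. This tends to zero as the visits become denser.

### 3.2 Random intercept

With the subject identifier as the only covariate, the constants can be found exactly.

**Theorem 4.** *Let $L=1$, and let subjects be independent under the prior, with covariance $I_n+a\mathbf 1\mathbf 1^T$ for a fixed $a>0$. Prescribe Gaussian marginals of a fixed variance $w$. Let $n\to\infty$ and $1\le b=o(n)$. If $w<1$, the supremum of $\Delta_p$ is as follows.*

| | *Encoders* | *Supremum of the gain* |
|---|---|---|
| *(a)* | *Markov chains of order $b$* | $(1+o(1))\,\dfrac{w^2b}{2n}$ |
| *(b)* | *Networks with at most $bn$ edges* | $(1+o(1))\,\dfrac{w^2b}{2(1-w)n}$ |
| *(c)* | *All couplings* | $-\frac12\log(1-w)-\frac w2+o(1)$ |

*(d) The threshold is sharp. A Gaussian star with $n-1$ edges gains $\Omega(n^{-1/3})$ if $w=1$, and $\Omega(n)$ if $w>1$.*

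The proof is in Suppl. Sec. 7. The value in (b) is attained by making $b$ visits the parents of all later ones. Thus the best graph beats the band by a factor of $1/(1-w)$ asymptotically. For $b=1$ this graph is the star of Sheng et al. (2025), and the theorem shows that no other network of that size does better to leading order. The value in (c) is attained by a diagonal-plus-rank-one covariance.

## 4 Discussion

Under dense sampling, L-VAE's latent noise spreads the prior dependence thinly over many pairs of visits. When the encoder's marginals are narrower than that noise, a sparse network collects only a small part of the available gain, whatever its graph or conditionals. The gain need not be expensive to obtain by other means. The coupling in Theorem 4(c) uses one auxiliary Gaussian variable per subject and costs $O(n)$. This favours encoders that share low-rank variables between visits, in the manner of Ashman et al. (2020) and Jazbec et al. (2021).

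Theorem 1 also applies outside VAEs. Take $\nu$ uniform on $\{\pm1\}^n$ and $A=\beta\mathbf 1\mathbf 1^T/n$ with fixed $\beta\in(0,1)$. It follows that no network with $o(n^2)$ edges is closer than $\nu$ to the Curie–Weiss model, in $D_{\mathrm{KL}}(q\|\cdot)$, by more than $o(1)$.

The results have limits. Except in Corollary 1(b), we compare encoders with equal marginals, so we do not bound the benefit of computing better marginals from a subject's other observations. We bound the ELBO and make no claim about predictive accuracy. A sparse precision matrix is covered only through the edges of a corresponding network, including any fill-in. We do not know the encoder variances in the experiment of Ramchandran et al. (2021), so our results are a possible explanation of their observation. Finally, the best non-asymptotic constant in Theorem 1 lies between $1/(2(1-\rho))$ and $1/(2(1-\sqrt\rho)^2)$, and we leave its value open.

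---

# Supplementary Materials

## 1 Entropy inequalities

Let Assumption A hold and write $H=D_{\mathrm{KL}}(q\|\nu)$. Expectations over $u$ are under $q$ unless marked otherwise. We use the Gibbs variational inequality

$$\mathbb E F\le H+\log\mathbb E_\nu e^F,\tag{S1}$$

valid when $F$ is non-negative or $q$-integrable. A random vector $h=(h_i)$ is *predictable* for an ordering of the nodes if each $h_i$ is a function of the $u_k$ that precede $i$.

**Lemma 1.**

*(a) If $0\preceq Q\prec I$, then $\mathbb E_\nu e^{u^TQu/2}\le\det(I-Q)^{-1/2}$.*

*(b) If $Q\succeq0$, then $\mathbb E\,u^TQu\le(1+\sqrt{2H})^2\,\mathrm{tr}\,Q$. In particular, $u\in L^2(q)$.*

*(c) If $h\in L^2(q)$ is predictable for some ordering, then $\mathbb E\,h^Tu\le H+\frac12\mathbb E|h|^2$.*

*(d) For every set $B$ of nodes, $\mathbb E\big|\mathbb E[u_{B^c}\mid u_B]\big|^2\le2H$.*

*Proof.* (a) We use Gaussian integration, as in Hsu et al. (2012). For an independent standard Gaussian vector $\gamma$,

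$$\mathbb E_\nu e^{u^TQu/2}=\mathbb E_\gamma\mathbb E_\nu e^{\gamma^TQ^{1/2}u}\le\mathbb E_\gamma e^{\gamma^TQ\gamma/2}=\det(I-Q)^{-1/2}.$$

(b) We may assume $\mathrm{tr}\,Q=1$. For $s\in(0,1)$ we have $-\log\det(I-sQ)\le s/(1-s)$. By (a) and eq. (S1), $\mathbb E\,u^TQu\le2H/s+1/(1-s)$. Take the infimum over $s$.

(c) Integrating out the nodes in reverse order shows that $\mathbb E_\nu\exp(h^Tu-|h|^2/2)\le1$. Apply eq. (S1).

(d) Put $B$ first in the ordering, and apply (c) with $h_B=0$ and $h_{B^c}=\mathbb E[u_{B^c}\mid u_B]$. ∎

## 2 The bound for every graph

Number the nodes so that parents precede their children. Put

$$U=\tfrac12\mathbb E\,u^TA^\circ u,\qquad d_i=\mathbb E[u_i\mid u_1,\dots,u_{i-1}].$$

Then $G(q)=U-H$, and $d_i$ is a function of $u_{\mathrm{pa}(i)}$. Lemma 1(c) with $h=d$ gives

$$\mathbb E|d|^2\le2H.\tag{S2}$$

**Reduction to conditional means** For $k<i$ we have $\mathbb E\,d_iu_k^T=\mathbb E\,u_iu_k^T$. For $k\ge i$ we have $\mathbb E\,d_iu_k^T=\mathbb E\,d_id_k^T$. Summing against the blocks of $A$ gives

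$$\mathbb E\,d^TAu=U+\tfrac12\mathbb E\,d^TAd+\tfrac12\sum_i\mathbb E\,d_i^TA_{ii}d_i .$$

The last sum is non-negative, so

$$U\le\mathbb E\,d^TAu-\tfrac12\mathbb E\,d^TAd.\tag{S3}$$

**Leverage sampling** Fix $t>0$. Independently of $u$, form a random set $T$ that contains each node $i$ independently with probability $p_i=\min\{1,t\|A_{ii}\|\}$. Define

$$\tilde d_i=\frac{\mathbb 1[i\in T]}{p_i}\,d_i,\qquad B=\bigcup_{i\in T}\mathrm{pa}(i),\qquad\pi_k=\Pr(k\in B).$$

If $p_i=0$, the $i$th block row and column of $A$ vanish, and we set $\tilde d_i=0$. Given $T$, the vector $\tilde d$ is a function of $u_B$. Also $\mathbb E_T[A\tilde d]=Ad$. Independence of the sampling and eq. (S2) give

$$\mathbb E_T\mathbb E\,\tilde d^TA\tilde d=\mathbb E\,d^TAd+\sum_{i:\,p_i>0}\Big(\frac1{p_i}-1\Big)\mathbb E\,d_i^TA_{ii}d_i\le\mathbb E\,d^TAd+\frac{2H}t.\tag{S4}$$

A union bound over the children of $k$ gives

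$$\mathbb E_T\,\mathrm{tr}A_{BB}=\sum_k\pi_k\,\mathrm{tr}A_{kk}\le tS.\tag{S5}$$

The next lemma bounds how much of the quadratic form can be predicted from $u_B$.

**Lemma 2.** *Fix a set $B$ and $\theta>\rho$, and put $\hat u=\mathbb E[u\mid u_B]$. Then*

$$\tfrac12\mathbb E\,\hat u^TA\hat u\le\theta H+\frac{\mathrm{tr}A_{BB}}{2(1-\rho/\theta)}.$$

*Proof.* Put $\bar A=A/\theta$, $r=\rho/\theta<1$, $C=B^c$ and $\mu=\mathbb E[u_C\mid u_B]$, so that $\hat u=(u_B,\mu)$. Maximising a concave quadratic in $\mu$ gives

$$\hat u^T\bar A\hat u-|\mu|^2\le u_B^TQu_B,\qquad Q=\bar A_{BB}+\bar A_{BC}(I-\bar A_{CC})^{-1}\bar A_{CB}\succeq0 .$$

The matrix $I-Q$ is a Schur complement of $I-\bar A\succ0$. Hence $Q\prec I$ and

$$(I-Q)^{-1}=\big[(I-\bar A)^{-1}\big]_{BB}\preceq I+\frac{\bar A_{BB}}{1-r}.$$

Let $F=\frac12u_B^TQu_B+\mu^Tu_C-\frac12|\mu|^2$. Under $q$,

$$\mathbb EF=\tfrac12\mathbb E\,u_B^TQu_B+\tfrac12\mathbb E|\mu|^2\ge\tfrac12\mathbb E\,\hat u^T\bar A\hat u .$$

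Under $\nu$, integrate out $u_C$ and then use Lemma 1(a):

$$\log\mathbb E_\nu e^F\le-\tfrac12\log\det(I-Q)\le\frac{\mathrm{tr}\bar A_{BB}}{2(1-r)}.$$

Apply eq. (S1) and multiply by $\theta$. ∎

*Proof of Theorem 1.* By eqs. (S3) and (S4),

$$U\le\mathbb E_T\mathbb E\big[\tilde d^TAu-\tfrac12\tilde d^TA\tilde d\big]+\frac Ht .$$

Given $T$, we may replace $u$ by $\hat u=\mathbb E[u\mid u_B]$, because $\tilde d$ is a function of $u_B$. Since $A\succeq0$, we have $\tilde d^TA\hat u-\frac12\tilde d^TA\tilde d\le\frac12\hat u^TA\hat u$. Lemma 2 and eq. (S5) now give

$$U\le\Big(\theta+\frac1t\Big)H+\frac{tS}{2(1-\rho/\theta)}.$$

Choose $\theta=\sqrt\rho$ and $t=1/(1-\sqrt\rho)$. The coefficient of $H$ is one, and the remaining term is $S/(2(1-\sqrt\rho)^2)$. ∎

## 3 Consequences for the ELBO

*Proof of Corollary 1.* (a) The matrix $A=W^{1/2}JW^{1/2}$ satisfies $\|A\|\le w$, $\|A_{ii}\|\le w\lambda_i$ and $\mathrm{tr}A_{kk}\le Lw\lambda_k$. Apply Theorem 1 with $\rho=w$.

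(b) Put $w=1/(1+\tau-\lambda_{\max})<1$. We construct the usual mean-field fixed point (compare Lacker et al., 2024). For $m\in\mathbb R^{NL}$, let $\nu^m$ be the product measure with factors

$$\nu_i^m(z_i)\propto p_\psi(y_i\mid z_i)\exp\Big(-\tfrac12z_i^T(I-J_{ii})z_i+z_i^T(J^\circ m)_i\Big).$$

The Brascamp–Lieb (1976) inequality implies that a density proportional to $e^{-V}$, with $\nabla^2V\succeq w^{-1}I$, has covariance at most $wI$. This applies to $\nu_i^m$ and to all its exponential tilts. The log moment generating function of $\nu_i^m$ therefore has Hessian at most $wI$, so $\nu_i^m$ is $w$-sub-Gaussian.

The map from $m$ to the mean of $\nu^m$ has Jacobian $\mathrm{Cov}(\nu^m)J^\circ$. We have $\|J^\circ\|\le1$, because $J^\circ$ is a difference of two matrices between $0$ and $I$. The map is thus a contraction. Let $m$ be its fixed point, and put $\nu=\nu^m$. The posterior satisfies

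$$\log\frac{p(z\mid Y)}{\nu(z)}=\tfrac12(z-m)^TJ^\circ(z-m)+\text{constant},$$

and the quadratic term has mean zero under $\nu$. Hence

$$\mathcal L(q)-\mathcal L(\nu)=\tfrac12\mathbb E_q\big[(z-m)^TJ^\circ(z-m)\big]-D_{\mathrm{KL}}(q\|\nu).$$

This is eq. (2) with $u=(z-m)/\sqrt w$ and $A=wJ$. Theorem 1 bounds it by $\mathcal B(w)$. ∎

## 4 The leading constant

*Proof of Theorem 2.* We keep the notation of Suppl. Sec. 2, and let $C_\rho$ change from line to line. Theorem 1 settles the cases $S=0$ and $S\ge1$. We may therefore assume that $0<S<1$ and $G(q)>0$. Theorem 1 applied to $A/\sqrt\rho$ gives $U/\sqrt\rho-H\le C_\rho S$. Since $U>H$, it follows that

$$H\le C_\rho S.\tag{S6}$$

**Pairs that are not edges** Let $\Pi$ be the coordinate projection onto the nodes outside $B$. If $k\in\mathrm{pa}(i)$, the events $i\in T$ and $k\notin B$ are disjoint. Otherwise they are independent, since the second depends only on which children of $k$ lie in $T$. Therefore

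$$\mathbb E\,d^TAu=U_E+\mathbb E_T\mathbb E\,\tilde d^TA\Pi u+R,\tag{S7}$$

where

$$U_E=\sum_{(k\to i)\in E}\mathbb E\,u_i^TA_{ik}u_k,\qquad R=\sum_i\sum_{k\notin\mathrm{pa}(i)}\pi_k\,\mathbb E\,d_i^TA_{ik}u_k .$$

In the $i$th term of $R$, condition on $u_{\mathrm{pa}(i)}$ and use Lemma 1(d). Then apply Cauchy–Schwarz in $i$ and eq. (S2):

$$|R|\le\sqrt{2H}\sum_i\big(\mathbb E|d_i|^2\big)^{1/2}\Big(\sum_k\pi_k^2\|A_{ik}\|_F^2\Big)^{1/2}\le2H\Big(\sum_k\pi_k^2\,\mathrm{tr}(A^2)_{kk}\Big)^{1/2}.$$

Since $A^2\preceq A$ and $\pi_k^2\le\pi_k$, eq. (S5) gives

$$|R|\le2H\sqrt{tS}.\tag{S8}$$

**Edges** Fix $T$, and reorder the nodes so that $B$ comes first. Define a block matrix $M$ by $M_{kj}=A_{kj}$ if $j$ is adjacent to $k$ and precedes it in the new order, and $M_{kj}=0$ otherwise. Put $s=Mu$. Each edge appears once, so $\mathbb E\,s^Tu=U_E$ and $\|M\|_F^2=\Phi$.

The vector $\Pi A\tilde d$ vanishes on $B$ and depends only on $u_B$. Thus $s+\Pi A\tilde d$ is predictable for the new order. Lemma 1(c) gives

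$$U_E+\mathbb E\,\tilde d^TA\Pi u\le H+\tfrac12\mathbb E|s+\Pi A\tilde d|^2 .$$

Average over $T$ and combine with eqs. (S3), (S4), (S7) and (S8):

$$G(q)\le\tfrac12\mathbb E_T\mathbb E\big[|s+\Pi A\tilde d|^2-\tilde d^TA\tilde d\big]+\frac Ht+2H\sqrt{tS}.$$

With $v=A^{1/2}\tilde d$, the expression in brackets is at most

$$|s|^2+2|A^{1/2}\Pi s|\,|v|-(1-\rho)|v|^2\le|s|^2+\frac{s^T\Pi A\Pi s}{1-\rho}.$$

The $j$th block column of $\Pi M$ is supported on $\partial j$, so $\mathrm{tr}(M^T\Pi A\Pi M)\le\kappa\Phi$. By Lemma 1(b),

$$G(q)\le\tfrac12(1+\sqrt{2H})^2\Big(1+\frac\kappa{1-\rho}\Big)\Phi+\frac Ht+2H\sqrt{tS}.$$

Take $t=S^{-1/3}$. The claim follows from eq. (S6), $\Phi\le S<1$ and $\kappa\le\rho$. ∎

## 5 Gaussian constructions

In this section $\nu$ is standard Gaussian. If a covariance matrix $C\succ0$ has identity diagonal blocks, then

$$G\big(\mathcal N(0,C)\big)=\tfrac12\mathrm{tr}(A^\circ C)+\tfrac12\log\det C.\tag{S9}$$

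**Lemma 3.** *Let $0\preceq A\preceq I$, and suppose that the parents of each node are pairwise adjacent. Let $\Gamma$ be symmetric, with non-zero blocks only at adjacent pairs, and let $x=\|\Gamma\|_F\le1/2$. Then some Gaussian network on the graph has standard marginals and*

$$G(q)=\tfrac12\mathrm{tr}(A\Gamma)+\tfrac12\mathrm{tr}(A^\circ\Gamma^2)-\tfrac14x^2+O(x^3),$$

*with an absolute implied constant.*

*Proof.* Write $(I-\Gamma)^{-1}=I+\Gamma+R$, where $R=\Gamma^2(I-\Gamma)^{-1}\succeq0$. In the nuclear norm, $\|R\|_*\le2x^2$ and $\|R-\Gamma^2\|_*\le2x^3$. Let $D$ be the block diagonal of $I+R$, and put

$$C=D^{-1/2}(I-\Gamma)^{-1}D^{-1/2}.$$

This matrix has identity diagonal blocks, and $C^{-1}$ vanishes at non-adjacent pairs of distinct nodes. Eliminating the nodes in reverse order creates no new non-zero blocks, because parents are pairwise adjacent. Hence $\mathcal N(0,C)$ is a network on the graph.

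We have $C^\circ=D^{-1/2}(\Gamma+R^\circ)D^{-1/2}$, with $D\succeq I$, $\|D^{-1/2}-I\|_F\le2x^2$ and $\|\Gamma+R^\circ\|_F\le2x$. Thus $\|C^\circ-\Gamma-R^\circ\|_*=O(x^3)$. Since $\|A^\circ\|\le1$,

$$\mathrm{tr}(A^\circ C)=\mathrm{tr}(A\Gamma)+\mathrm{tr}(A^\circ\Gamma^2)+O(x^3).$$

Finally, $\mathrm{tr}\,\Gamma=0$ gives $-\log\det(I-\Gamma)=x^2/2+O(x^3)$, while $\log\det D=\mathrm{tr}R+O(x^4)=x^2+O(x^3)$. Substitute into eq. (S9). ∎

*Proof of Proposition 1.* Take $\Gamma_{ik}=A_{ik}$ at adjacent pairs. Then $\mathrm{tr}(A\Gamma)=x^2=2\Phi$. Since $A^\circ\succeq-\eta I$, we also have $\mathrm{tr}(A^\circ\Gamma^2)\ge-2\eta\Phi$. Apply Lemma 3. ∎

## 6 Additive covariance functions

**Lemma 4.** *Under Assumption B, the subject's visits have leverage $\lambda_i=O(\log^2n/n)$, uniformly in $i$ and in the design of the other subjects.*

*Proof.* Fix a latent dimension $l$, and write the subject's codes under the prior as $z_i=f(t_i)+\varepsilon_i$. The number $(J_l)_{ii}$ is the smallest mean squared error in predicting $f(t_i)$ from all $N$ codes. It suffices to exhibit one predictor.

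Let $r=\lceil\log n\rceil$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the polynomials of degree less than $r$, evaluated at the visits. We use the predictor $(Pz)_i$. Let $e$ be the vector of remainders of the Taylor polynomial of $f$ at zero of degree $r-1$. The mean squared error is

$$P_{ii}+\mathbb E\big((I-P)e\big)_i^2\le P_{ii}+\mathbb E|e|^2.$$

For a squared exponential kernel with scale $a$ and length-scale $\ell$, the $r$th derivative has variance $a(2r-1)!!/\ell^{2r}\le a\,2^rr!/\ell^{2r}$. The integral form of the remainder then gives $\mathbb E|e|^2\le nC^r/r!=o(1/n)$.

Next, $P_{ii}$ is the maximum of $g(t_i)^2/\sum_kg(t_k)^2$ over non-zero polynomials $g$ of degree less than $r$. Normalise $g$ so that $\max_{[0,1]}|g|=1$. Markov's polynomial inequality gives $|g'|\le2r^2$ on $[0,1]$. Hence $|g|\ge1/2$ on a subinterval of length $1/(4r^2)$. When $n\ge8r^2$, this subinterval contains at least $n/(8r^2)$ visits. Therefore $P_{ii}\le32r^2/n$. ∎

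*Proof of Theorem 3.* Here $J$ and $A$ denote the principal submatrices for the subject.

(a) By Lemma 4, $S=O(|E|\log^4n/n^2)$. Apply Theorem 1 with $\rho=w$.

(b) Take a latent dimension with a subject-specific component, and let $K^{\mathrm{id}}$ be that component's $n\times n$ covariance matrix for the subject. Its entries are at least some constant $c>0$, so $\|K^{\mathrm{id}}\|\ge cn$. Removing the other additive components decreases $K_l$ in the semidefinite order, and hence decreases $J_l$. What remains is block diagonal over subjects. The subject's block of $J_l$ is therefore at least $I-(I+K^{\mathrm{id}})^{-1}$. It follows that $\|J\|\ge1-1/(1+cn)$ and $\|A\|\ge w_0-o(1)$.

Lemma 4 gives $\eta=o(1)$, so $\|A^\circ\|_F\ge\|A\|-\eta\ge w_0-o(1)$. Take $C=I+A^\circ\succeq(1-\eta)I$ in eq. (S9). We have $\mathrm{tr}A^\circ=0$, and $\log(1+y)\ge y-y^2/(2(1-\eta))$ for $y\ge-\eta$. Hence

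$$\Delta_p\ge\Big(\frac12-\frac1{4(1-\eta)}\Big)\|A^\circ\|_F^2\ge\frac{w_0^2}4-o(1).$$

The final assertion follows by comparing (a) with (b). ∎

## 7 Random intercept

*Proof of Theorem 4.* Here $\nu$ is standard Gaussian and $A=\eta\mathbf 1\mathbf 1^T$, with $\eta=wa/(1+an)$. Thus $\|A\|=n\eta<w$, $n\eta\to w$, and $S=\Phi=|E|\eta^2$. In (a) and (b) we take $\rho=w$ and note that $S=O(b/n)=o(1)$.

(a) The chain has $(1+o(1))bn$ edges and $\kappa\le2b\eta=o(1)$. Theorem 2 and Proposition 1 both give $(1+o(1))bn\eta^2/2$.

(b) The upper bound is Theorem 2 with $\kappa\le w$. For the lower bound, take $\mathrm{pa}(i)=\{1,\dots,\min(b,i-1)\}$. This graph has at most $bn$ edges and pairwise adjacent parents. Let $\Gamma_{ik}=c$ when exactly one of $i,k$ is at most $b$, and $\Gamma_{ik}=0$ otherwise. Then

$$x^2=2c^2b(n-b),\qquad\mathrm{tr}(A\Gamma)=2\eta c\,b(n-b),\qquad\mathrm{tr}(A^\circ\Gamma^2)=n\eta c^2b(n-b)-\eta x^2 .$$

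Choose $c=\eta/(1-n\eta)$, so that $x^2=O(b/n)$. Lemma 3 gives

$$G(q)=\frac{b(n-b)\eta^2}{2(1-n\eta)}+o(b/n).$$

(c) Every coupling has $\mathbb E\,u_i^2=1$. By eq. (S1) and Lemma 1(a),

$$G(q)=\tfrac12\mathbb E\,u^TAu-H-\tfrac12n\eta\le-\tfrac12\log(1-n\eta)-\tfrac12n\eta .$$

Conversely, take $C=(1-c)I+c\mathbf 1\mathbf 1^T$ with $c=w/((1-w)n)$. By eq. (S9),

$$2G(q)=\eta n(n-1)c+(n-1)\log(1-c)+\log\big(1+(n-1)c\big)\longrightarrow-w-\log(1-w).$$

(d) Let $u_1,\varepsilon_2,\dots,\varepsilon_n$ be independent standard Gaussians, and put $u_i=cu_1+\sqrt{1-c^2}\,\varepsilon_i$ for $i\ge2$. Eq. (S9) holds for every $w$, and gives

$$G(q)=\eta(n-1)c+\tfrac12\eta(n-1)(n-2)c^2+\tfrac12(n-1)\log(1-c^2).$$

If $w>1$, fix $c\in(0,1)$ so small that $wc^2+\log(1-c^2)>0$. Then $G(q)=\Omega(n)$. If $w=1$, then $n\eta=1+O(1/n)$, and $c=n^{-1/3}$ gives

$$G(q)=c-\tfrac14nc^4+O(c^2+nc^6)=\tfrac34n^{-1/3}+O(n^{-2/3}).\qquad∎$$
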